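\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}

\title{Coordination Games on Directed Graphs:\\ A Trichotomy for Families of Colour Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt, Simon and Wojtczak proved that it is NP-complete to decide whether a coordination game on a directed graph has a pure Nash equilibrium, or a strong equilibrium. We classify both problems for every fixed finite family of permitted colour sets. For each of the two notions there are three cases. Either equilibria always exist and can be found in polynomial time; or their existence is NP-complete, but approximate equilibria, with a factor depending only on the family, can always be found in polynomial time; or the existence of approximate equilibria is NP-hard for every factor. We give combinatorial criteria for the three cases. The positive results allow non-negative edge weights, and the hardness results hold for unweighted graphs.
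\end{abstract}

\section{Introduction}

In a coordination game on a directed graph every node has a list of colours and picks one of them. It earns the total weight of the edges that reach it from nodes with the same colour. Apt, Simon and Wojtczak \cite{ASW16} showed that such a game may lack a pure Nash equilibrium, and that the existence of a Nash equilibrium, or of a strong equilibrium, is NP-complete. Their reduction uses five colours. They also showed that with two colours a strong equilibrium always exists.

Subsequent work mostly restricted the graph. Equilibria and short improvement paths were obtained for various graphs built from cycles in \cite{SW16} and in the journal paper \cite{ASW22}, which also finds equilibria of two-colour games in polynomial time. Equilibria that extend a given partial colouring were studied in \cite{SW17}. For general graphical games of bounded indegree, the tractable classes of graphs were characterized in \cite{JS10}.

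Here we leave the graph arbitrary and restrict the lists. If the colours are, say, technical standards and a list records which of them a device supports, then there are many nodes but few distinct lists. We ask which families of lists guarantee an equilibrium on every graph, and which ones make the problem hard.

We ask the same about approximate equilibria, from which no deviation multiplies the payoff of each deviator by more than a given factor. Strong equilibria with factor 2 are known to exist on undirected graphs \cite{RS15}, a model introduced in \cite{AKRSS17}. Anshelevich and Sekar \cite{AS14} obtained the same factor for asymmetric weights and individual preferences when all nodes have the same list. That theorem and the two-colour theorem are the closest predecessors of our positive results. For their family of lists the factor of \cite{AS14} is better than our general one.

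\subsection{Plan of the paper and the results}

Section~\ref{sec:prelim} defines the games. Section~\ref{sec:palettes} introduces the conditions on a family of lists that govern the classification. Existence results are proved in Section~\ref{sec:strong} and the matching hardness results in Section~\ref{sec:complexity}. Section~\ref{sec:conc} lists some open problems.

Fix a finite family of lists that uses $m$ colours. A set of colours is a \emph{1-transversal} if it meets every list, and a \emph{2-transversal} if it also meets every non-empty intersection of two lists. It is \emph{bipartite} if it splits into two parts, each of which meets every list at most once. It is \emph{tame}, a weaker condition, if no sequence of steps of the form `keep the colour if it is on the list, and otherwise take a default' can negate a bit; see Section~\ref{sec:palettes}. Put $r=1$ for Nash equilibria and $r=2$ for strong equilibria. Theorems~\ref{thm:exist} and~\ref{thm:hard} give the following trichotomy.
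\begin{enumerate}[I.]
\item \emph{Some $r$-transversal is bipartite.} Then an equilibrium always exists and can be found in polynomial time.
\item \emph{No $r$-transversal is bipartite, but some is tame.} Then existence is NP-complete, already on unweighted graphs of indegree at most 7. However, an $8^{m-1}$-approximate equilibrium always exists and can be found in polynomial time.
\item \emph{No $r$-transversal is tame.} Then existence is NP-complete, already on unweighted graphs of indegree at most 3. On general unweighted graphs with $n$ nodes it remains NP-hard for $n^{1-\varepsilon}$-approximate equilibria, for each fixed $\varepsilon\in(0,1)$.
\end{enumerate}
The classification for $r=2$ also applies to coalitions of any fixed maximum size $k\ge2$. Case III already occurs with three colours. The bound 7 in case II cannot be lowered for all families at once.

\section{Preliminaries}\label{sec:prelim}

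A \bfe{coordination game} consists of a finite directed graph without self loops on a set $V$ of nodes, non-negative rational edge weights, and a finite non-empty set $A(i)$ of colours for each node $i$. The game is \bfe{unweighted} if all weights are 1. A \bfe{colouring} $s$ selects $s_i\in A(i)$ for each $i$. We write $V_c(s)$ for the set of nodes with colour $c$, and $w_i(U)$ for the total weight of the edges from $U\subseteq V$ to $i$. The payoff of $i$ is
\[
p_i(s):=w_i(V_{s_i}(s)).
\]
Bonuses, which are also allowed in \cite{ASW16}, are treated in Corollary~\ref{cor:bonus}.

Let $\alpha\ge1$. A change from $s$ to $s'\ne s$ is an \bfe{$\alpha$-profitable deviation} of the coalition $K=\{i\mid s_i\ne s'_i\}$ if $p_i(s')>\alpha p_i(s)$ for all $i\in K$. For $k\in\{1,2,\ldots\}\cup\{\infty\}$, a colouring is an \bfe{$(\alpha,k)$-equilibrium} if no coalition of at most $k$ nodes has such a deviation \cite{RS15}. We omit $\alpha$ when it is 1. The cases $k=1$ and $k=\infty$ are called \bfe{$\alpha$-Nash} and \bfe{$\alpha$-strong} equilibria.

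We shall often use two observations from \cite{AKRSS17,RS15}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item A colouring $s$ fails to be $\alpha$-strong iff there are a colour $c$ and a non-empty set $K$ such that for all $i\in K$ we have $c\in A(i)\setminus\{s_i\}$ and $w_i(K\cup V_c(s))>\alpha p_i(s)$.
\item Given $U,Z\subseteq V$ and rationals $\theta_i$, there is a largest $K\subseteq U$ with $w_i(K\cup Z)\ge\theta_i$ for all $i\in K$, and it can be found in polynomial time. The same holds for strict inequalities.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given an $\alpha$-profitable deviation, let $c$ be the new colour of some deviator and let $K$ consist of the deviators who switch to $c$. Conversely, such a set $K$ can switch to $c$.

(ii) Start with $U$ and repeatedly delete a node that violates its inequality. No member of a valid set is ever deleted.
\end{proof}

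So for fixed rational $\alpha$ and fixed $k$ the existence of an $(\alpha,k)$-equilibrium is in NP: a colouring is checked by enumeration if $k$ is finite and by Lemma~\ref{lem:basic} if $k=\infty$.

\section{Palettes}\label{sec:palettes}

A \bfe{palette} is a finite non-empty family $\cL$ of finite non-empty sets of colours, called \bfe{lists}. We write $M$ for their union and $m$ for $|M|$. An \bfe{$\cL$-game} is a coordination game with $A(i)\in\cL$ for all $i$. In all statements about complexity the palette is fixed.

Let $\cI_1:=\cL$, and let $\cI_2\supseteq\cL$ consist of the non-empty sets $L\cap L'$ with $L,L'\in\cL$. A set $T\subseteq M$ is an \bfe{$r$-transversal} if it meets every member of $\cI_r$. The \bfe{colour graph} of $\cL$ has vertex set $M$ and joins two distinct colours if some list contains both. We call $T$ \bfe{bipartite} if it induces a bipartite subgraph of the colour graph.

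For $L\in\cL$ and $d\in L$, the \bfe{filter} with list $L$ and \bfe{default} $d$ is the map $f_{L,d}:M\to M$ given by
\[
f_{L,d}(c):=\begin{cases}c&\text{if $c\in L$,}\\ d&\text{otherwise.}\end{cases}
\]
A \bfe{chain} is a composition of a finite, possibly empty, sequence of filters. An \bfe{inverter for $T$} is a chain $f$ with all defaults in $T$ such that for some distinct $x,y\in T$
\[
f(x)=y,\qquad f(y)=x,\qquad f(T)=\{x,y\}.
\]
We call $T$ \bfe{tame} if it has no inverter, and we call $\cL$ tame if $M$ is tame. An inverter for $T$ has no fixed point in $T$, and its last list contains $x$ and $y$.

For non-empty $T$ let $\cL|T$ be the palette of all non-empty sets $L\cap T$ with $L\in\cL$. Then $T$ is tame iff the palette $\cL|T$ is tame. A filter whose list is a singleton is constant, and one whose list is $M$ is the identity. So adding such lists to a palette does not affect its tameness.

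\begin{example}\label{exa:palettes}
We abbreviate $\{a,b\}$ to $ab$, and so on. The table gives the case of the trichotomy for several palettes.
\begin{center}
\begin{tabular}{l|c|c}
lists & Nash & strong\\\hline
the vertices and edges of a bipartite graph & I & I\\
$ab,\ bc,\ ca$ & I & III\\
$a,\ b,\ c,\ abc$ & II & II\\
$a,\ b,\ c,\ abz,\ bcz,\ caz$ & II & II\\
$a,\ b,\ c,\ ab,\ bc,\ ca$ & III & III
\end{tabular}
\end{center}
In the second row $ab$ is a bipartite 1-transversal, while the only 2-transversal is $abc$. The latter has the inverter $f_{ab,b}\circ f_{ca,a}\circ f_{bc,c}$, which also settles the last row. In the third and fourth rows every transversal contains the triangle $abc$. There $M$ is tame, because the lists that are not singletons have a common colour, which their filters fix. In the fourth row the subset $abc$ is not tame, so tameness does not pass to subsets.
\end{example}

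The next two lemmas collect the properties of chains that we need.

\begin{lemma}\label{lem:chain}
Let $f=g_\ell\circ\dots\circ g_1$ be a chain whose lists have no common colour.
\begin{enumerate}[(i)]
\item If for each $j$ the default of $g_j$ is the image of $x$ or of $y$ under $g_j\circ\dots\circ g_1$, then $f(M)=\{f(x),f(y)\}$.
\item If $f$ is an inverter for some $T$, then $f\circ f\circ f$ is an inverter for $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each colour is unchanged until the first list that omits it, where it is replaced by the default. In (i) it has from then on the same image as $x$ or $y$. In (ii) it stays from then on in $T$, so $f(M)\subseteq T$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:helly}
\begin{enumerate}[(i)]
\item Every bipartite set is tame.
\item In a tame palette, any pairwise intersecting lists have a common colour.
\end{enumerate}
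\end{lemma}
\begin{proof}
(i) Fix a bipartition of $T$. Suppose that a filter with default in $T$ maps two adjacent colours of $T$ to distinct colours. Then the images are adjacent and at least one of the two colours is unchanged. So each stays on its side. Hence no chain with defaults in $T$ swaps two adjacent colours of $T$, as an inverter would.

(ii) Otherwise take a minimal family $L_1,\ldots,L_q$ of pairwise intersecting lists without a common colour. Then $q\ge3$. By minimality there are colours $a,b,c$ that lie in all these lists except $L_1,L_2,L_3$, respectively. The filters $f_{L_1,c}$, $f_{L_2,a}$, $f_{L_3,b}$ act successively as
\[
(a,b)\mapsto(c,b)\mapsto(c,a)\mapsto(b,a).
\]
Follow them by $f_{L_j,a}$ for $j=4,\ldots,q$. By Lemma~\ref{lem:chain}(i) the result is an inverter for $M$.
\end{proof}

\section{Strong equilibria}\label{sec:strong}

This section is devoted to the positive half of the classification.

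\begin{theorem}\label{thm:exist}
Fix a palette $\cL$ and $k\in\{1,2,\ldots\}\cup\{\infty\}$, and let $r:=\min(k,2)$.
\begin{enumerate}[(i)]
\item If some $r$-transversal is bipartite, then every $\cL$-game has a $k$-equilibrium.
\item If some $r$-transversal is tame, then every $\cL$-game has an $(8^{m-1},k)$-equilibrium.
\end{enumerate}
In both cases such an equilibrium can be found in polynomial time.
\end{theorem}

We first treat lists of a special shape, and then show that every tame palette decomposes into pieces of that shape. A family of lists is \bfe{anchored} by disjoint sets of colours $X$ and $Y$ if, with $P:=X\cup Y$,
\begin{enumerate}[({A}1)]
\item each list has at most one colour in $X$, at most one in $Y$, and at least one in $P$;
\item two lists that share a colour outside $P$ have the same intersection with $P$.
\end{enumerate}
In the next proof nodes move in one direction only. This idea is familiar from games with strategic complements \cite{Top79}, from the two-colour theorem \cite{ASW16} and from games on tree metrics \cite{LBNPD19}. The additional difficulty comes from the colours outside $P$, which are not ordered among themselves.

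\begin{lemma}\label{lem:descent}
Consider a game in which the sets $A(i)$ of size at least two are anchored by given sets $X,Y$. Then a 4-strong equilibrium exists and can be found in polynomial time. If all these sets lie in $X\cup Y$, the same holds for a strong equilibrium.
\end{lemma}
\begin{proof}
Call $i$ \emph{free} if $|A(i)|\ge2$. For each $y\in Y$ create an auxiliary colour $\hat y$, add it to $A(i)$ for every free $i$ with $A(i)\cap P=\{y\}$, and put it in $X$. This preserves (A1) and (A2). Call the colours in $X$ \emph{top}, those in $Y$ \emph{bottom} and the others \emph{middle}, and regard these as three levels. Each free node now has exactly one top colour and at most one bottom colour. By (A2), free nodes that share a middle colour have the same top colour, and either the same bottom colour or none.

For a free node $i$ and a colouring $t$ put
\[
b_i(t):=\max_{c\in A(i)}w_i(V_c(t)),\qquad
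\theta_i(t):=\begin{cases}b_i(t)&\text{if $t_i$ is top,}\\ p_i(t)&\text{otherwise.}\end{cases}
\]
A \emph{descent} from $t$ gives a colour $c$ to a non-empty set $K$ of free nodes such that, for all $i\in K$, the colour $c$ is in $A(i)$, its level is lower than that of $t_i$, and $w_i(K\cup V_c(t))\ge\theta_i(t)$. Start with every free node at its top colour and perform descents as long as possible. Each node moves at most twice, and descents can be found by Lemma~\ref{lem:basic}(ii). Let $s$ be the final colouring.

\smallskip\noindent\emph{Step 1: $\theta_i(s)=p_i(s)$ for all free $i$, and $s$ uses no auxiliary colour.}
A node at its top colour cannot descend alone, so the maximum $b_i(s)$ is attained at $s_i$. This gives the first claim. If $V_{\hat y}(s)$ were non-empty, then by the first claim this set could descend to $y$.

\smallskip\noindent\emph{Step 2: if $i$ has moved, and $t$ is the colouring just before its first descent, then $p_i(s)\ge b_i(t)/2$.}
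Suppose that $i$ first descended to $c$, which gave it a payoff of at least $b_i(t)$. If $c$ is bottom, or $i$ has no bottom colour, then no node ever leaves $c$, and $p_i(s)\ge b_i(t)$.

Otherwise $c$ is middle and $i$ has a bottom colour $y$. Nodes can leave $c$ only for $y$, and none leaves $y$. So every colouring $u$ after that descent satisfies
\begin{equation}\label{eq:sum}
w_i(V_c(u))+w_i(V_y(u))\ge b_i(t).
\end{equation}
If $s_i=c$, then $w_i(V_y(s))<p_i(s)$, since $i$ cannot descend, and the claim follows. If instead $i$ descends to $y$ from some colouring $u$, then its new payoff is at least each of the two terms in \eqref{eq:sum}, and it never decreases afterwards.

\smallskip\noindent\emph{Step 3: $s$ is 4-strong.}
Suppose that a set $K$ can profitably switch from $s$ to a colour $c$. By Step 1 this would be a descent if all members were at a level above that of $c$. So some member is not, and by (A1) the colour $c$ is not bottom. It follows that all members have the same top colour $x$, and that some member has left it.

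Let $i$ be a member who left $x$ earliest, and let $t$ be the colouring just before that descent. Then $K\subseteq V_x(t)$. Any node that acquired $c$ after $t$ came directly from its top colour, which is $x$. Hence $K\cup V_c(s)\subseteq V_x(t)\cup V_c(t)$, and by Step 2
\[
w_i(K\cup V_c(s))\le 2b_i(t)\le4p_i(s).
\]
By Lemma~\ref{lem:basic}(i), $s$ is 4-strong. If there are no middle colours, then $c=x$ and $i$ descended directly to its bottom colour. So $w_i(K\cup V_c(s))\le b_i(t)\le p_i(s)$, and $s$ is strong.
\end{proof}

A set $N\subseteq M$ is a \bfe{module} if every list is disjoint from $N$, is contained in $N$, or contains $N$. Call a palette \bfe{prime} if $m\ge2$, its lists include $M$ and all singletons, and $M$ is its only module of size at least two. A list $L$ is \bfe{proper} if $2\le|L|<m$.

The following lemma is the main structural step. Its proof borrows from Gallai's analysis of transitive orientations \cite{Gal67}, in which classes of edges that force one another span modules. Pairs that can be moved to their own reversal play a similar role for list homomorphisms \cite{HR11}.

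\begin{lemma}\label{lem:structure}
The proper lists of a tame prime palette are anchored.
\end{lemma}
\begin{proof}
If some colour $z$ lies in all proper lists, take $X=\{z\}$ and $Y=\emptyset$. So assume that there is no such colour.

Define a directed graph $D$ on the two-element subsets of $M$. It has an arc $\{u,v\}\to\{u,z\}$ \emph{via} a list $L$ whenever $u,z\in L$ are distinct and $v\notin L$. Such a list is proper, and the filter $f_{L,z}$ realizes the arc, in that it maps $(u,v)$ to $(u,z)$. Let $C$ be a strongly connected component of $D$ that no arc leaves.

We view $C$ as the edge set of an undirected graph on the colours it covers. In this proof `edge' and `neighbour' refer to this graph. It is connected, since pairs joined by an arc share a colour. Call $x$ an \emph{exit} of a proper list $L$ if $x\in L$ and $x$ has a neighbour outside $L$. As no arc leaves $C$,
\begin{equation}\label{eq:exit}
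\text{an exit of $L$ is a neighbour of every other colour of $L$.}
\end{equation}

\noindent\emph{Step 1: every proper list has an exit.}
Let $S$ be the set of colours covered by $C$. A proper list that meets $S$ without containing it has an exit, by connectivity. By \eqref{eq:exit} it is then contained in $S$. So $S$ is a module, and hence $S=M$. The claim now follows by connectivity. In particular, every proper list contains an edge.

\smallskip\noindent\emph{Step 2: orienting the edges.}
Fix an edge $\{x_0,y_0\}$. Take a closed walk in $D$ from it through all elements of $C$, and realize its arcs by filters. For each proper list $L$, insert the filter $f_{L,u}$ at a moment when the current pair $\{u,v\}$ lies in $L$. The resulting chain $h$ permutes $\{x_0,y_0\}$, and $h(M)=\{x_0,y_0\}$ by Lemma~\ref{lem:chain}(i). If some chain $f$ swapped $x_0$ and $y_0$, then $h$ or $f\circ h$ would be an inverter. So no chain swaps them.

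For an edge $\{u,v\}$ write $u\succ v$ if some chain maps $(x_0,y_0)$ to $(u,v)$. By strong connectivity every edge receives an orientation. No edge receives both, since after composing with a chain that leads back to $\{x_0,y_0\}$, one of the two chains would swap $x_0$ and $y_0$. Appending a filter shows that
\begin{equation}\label{eq:orient}
\text{for every arc $\{u,v\}\to\{u,z\}$ in $C$:}\quad u\succ v\iff u\succ z.
\end{equation}

Let $P$ be the set of colours that are an exit of some proper list. If $x$ is an exit of $L$, there is an arc from each edge at $x$ that leaves $L$ to each edge at $x$ inside $L$, and edges of both kinds exist. So by \eqref{eq:orient} either $x\succ z$ for all neighbours $z$ of $x$, or $z\succ x$ for all of them. This partitions $P$ into two sets, $X$ and $Y$ respectively. Neither contains an edge.

\smallskip\noindent\emph{Step 3: if $L$ is proper, then every $y\in L\cap P$ is an exit of $L$.}
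Suppose not, so that all neighbours of $y$ lie in $L$. Let $x$ be an exit of $L$. By symmetry assume $x\in X$. Then $x\succ z$ for all $z\in L\setminus\{x\}$. Hence $L\cap X=\{x\}$ and $y\in Y$.

We claim that every proper list $L'$ with exit $y$ contains $x$. By \eqref{eq:exit} we have $L'\subseteq L$. If $x\notin L'$, then every colour of $L'$ is an exit of $L'$, being a neighbour of $x$. So $L'\subseteq Y$, which is impossible because $L'$ contains an edge.

Since $y\in P$, such a list $L'$ exists, and so $y$ has a neighbour other than $x$. Thus the set $Q$ of edges at $y$ other than $\{x,y\}$ is non-empty. By strong connectivity some arc, via a list $L''$, leads from $C\setminus Q$ to an edge $\{y,q\}\in Q$. The colour kept by this arc is an exit of $L''$. It is not $q$, because $x\succ q\succ y$ gives $q\notin P$. So it is $y$, and the arc starts at $\{y,x\}$. But then $y$ is an exit of $L''$ and $x\notin L''$, contrary to the claim.

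\smallskip\noindent\emph{Step 4: $X$ and $Y$ anchor the proper lists.}
Let $L$ be proper. By Steps 1 and 3 and \eqref{eq:exit}, the set $L\cap P$ is non-empty and any two of its colours are neighbours. This gives (A1). Let $z\in L\setminus P$. All neighbours of $z$ lie in $L$, as $z$ is not an exit, and all colours of $L\cap P$ are neighbours of $z$. So $L\cap P$ is the set of neighbours of $z$ in $P$. This set does not depend on $L$, which gives (A2).
\end{proof}

It remains to deal with the nodes whose list is $M$, and with modules.

\begin{lemma}\label{lem:prime}
Let $\cL$ be tame and prime, and let $\gamma:=8^{m-1}$. In every $\cL$-game one can find in polynomial time a $\gamma$-strong equilibrium $s$ such that $p_i(s)\ge w_i(V)/\gamma$ whenever $A(i)=M$.
\end{lemma}
\begin{proof}
Let $L_1,\ldots,L_q$ be the lists other than $M$, and let $Z_j:=\{i\mid A(i)=L_j\}$. We partition the nodes with list $M$ into sets $K_1,\ldots,K_q$. For $j=1,\ldots,q-1$ in turn, let $K_j$ be the largest set of still unassigned such nodes with
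\begin{equation}\label{eq:share}
w_i(K_j\cup Z_j)\ge w_i(V)/q\qquad\text{for all $i\in K_j$.}
\end{equation}
Let $K_q$ be the rest. By maximality, each $i\in K_q$ has $w_i(K_j\cup Z_j)<w_i(V)/q$ for all $j<q$. So \eqref{eq:share} holds for $j=q$ as well.

Restrict the nodes of $K_j$ to the list $L_j$. Lemmas~\ref{lem:structure} and~\ref{lem:descent} yield a 4-strong equilibrium $s$ of the restricted game. Let $i\in K_j$. All nodes of $K_j\cup Z_j$ have colours in $L_j$, so some $c\in L_j$ satisfies $w_i(V_c(s))\ge w_i(V)/(q(m-1))$. Therefore
\[
p_i(s)\ge\frac{w_i(V)}{4q(m-1)}\ge\frac{w_i(V)}{\gamma},
\]
where we used $q\le2^m-2\le2^{2m-3}$ and $m-1\le2^{m-2}$. Consequently no node with list $M$ takes part in a $\gamma$-profitable deviation. A deviation of the other nodes is also available in the restricted game, so it is not $\gamma$-profitable either.
\end{proof}

\begin{lemma}\label{lem:tame}
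If $\cL$ is tame, then every $\cL$-game has an $8^{m-1}$-strong equilibrium, and one can be found in polynomial time.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. Assume without loss of generality that $M$ and all singletons are lists. Let $N$ be a minimal module of size at least two, possibly $M$ itself. Pick $z\in N$, put $T:=(M\setminus N)\cup\{z\}$, and let $\pi:M\to T$ send $N$ to $z$ and fix all other colours.

We first check that $N$ and $T$ are tame. From an inverter for $N$ we may delete the filters whose lists contain $N$. The remaining lists lie in $N$, and they have no common colour, since it would be a fixed point in $N$. An inverter for $T$ uses no list contained in $N$, since it would then be constant on $T$. So if its lists had a common colour $c$, they would all contain $\pi(c)$, a fixed point in $T$. In both cases Lemma~\ref{lem:chain}(ii) contradicts the tameness of $M$.

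A module of $\cL|N$ is also a module of $\cL$, so $\cL|N$ is prime. Put $\alpha:=8^{m-|N|}$ and $\gamma:=8^{|N|-1}$.

Given an $\cL$-game, form the \emph{outer game} on the same graph with the lists $\pi(A(i))\in\cL|T$. By induction we find an $\alpha$-strong equilibrium $\bar s$ of it. Let $U:=V_z(\bar s)$. Form the \emph{inner game} on the subgraph induced by $U$, with the lists $A(i)\cap N\in\cL|N$, and colour it by Lemma~\ref{lem:prime}. Let $s$ be this colouring on $U$ and $\bar s$ elsewhere. Then $\pi(s_i)=\bar s_i$ for all $i$, and
\begin{equation}\label{eq:lift}
p_i(\bar s)\le\gamma\,p_i(s)\qquad\text{whenever $A(i)\not\subseteq N$.}
\end{equation}
Indeed, for $i\notin U$ the two payoffs are equal. For $i\in U$ we have $N\subseteq A(i)$ and $p_i(\bar s)=w_i(U)$, so Lemma~\ref{lem:prime} gives the inequality.

Suppose that a set $K$ has an $\alpha\gamma$-profitable switch from $s$ to a colour $c$. Let $K':=\{i\in K\mid\bar s_i\ne\pi(c)\}$. Each $i\in K'$ has at least two colours in the outer game, so $A(i)\not\subseteq N$, and by \eqref{eq:lift}
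\[
w_i(K'\cup V_{\pi(c)}(\bar s))\ge w_i(K\cup V_c(s))>\alpha\gamma\,p_i(s)\ge\alpha\,p_i(\bar s).
\]
As $\bar s$ is $\alpha$-strong, $K'$ is empty. Thus $s_i\ne c$ and $\pi(s_i)=\pi(c)$ for all $i\in K$. This forces $c\in N$ and $K\cup V_c(s)\subseteq U$. So the switch is $\gamma$-profitable in the inner game, a contradiction. Since $\alpha\gamma=8^{m-1}$, Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $T$ be the given transversal. By Lemma~\ref{lem:helly}(i) it is tame in both cases. Restrict each node $i$ to $A(i)\cap T$. In case (i), each restricted list of size at least two consists of one colour from each side of $T$. So Lemma~\ref{lem:descent} gives an $\alpha$-strong equilibrium $s$ of the restricted game with $\alpha=1$. In case (ii), Lemma~\ref{lem:tame} gives one with $\alpha=8^{m-1}$.

A single node that switches to a colour outside $T$ earns 0. So $s$ is an $\alpha$-Nash equilibrium of the original game, which settles $r=1$.

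Let $r=2$. We show that $s$ is $\alpha$-strong in the original game. Otherwise some set $K$ has an $\alpha$-profitable switch to a colour outside $T$, so $w_i(K)>\alpha p_i(s)$ for all $i\in K$. The lists of the members share a colour and $T$ is a 2-transversal, so the sets $A(i)\cap T$ for $i\in K$ intersect pairwise. By Lemma~\ref{lem:helly}(ii), applied to $\cL|T$, they have a common colour $c$. Not all members have colour $c$ in $s$, since then $p_i(s)\ge w_i(K)$. Those who do not can switch to $c$, and each of them then earns at least $w_i(K)$. This contradicts the choice of $s$.
\end{proof}

\section{Complexity issues}\label{sec:complexity}

We now show that the problem is hard whenever the conditions of Theorem~\ref{thm:exist} fail.

\begin{theorem}\label{thm:hard}
Fix a palette $\cL$, a rational $\alpha\ge1$ and $k\in\{1,2,\ldots\}\cup\{\infty\}$, and let $r:=\min(k,2)$.
\begin{enumerate}[(i)]
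\item If no $r$-transversal is bipartite and $\alpha<4/3$, then the existence of an $(\alpha,k)$-equilibrium in $\cL$-games is NP-complete, already for unweighted graphs of indegree at most 7.
\item If no $r$-transversal is tame, then this problem is NP-complete, already for unweighted graphs of indegree at most $\lfloor\alpha\rfloor+2$. Moreover, for each fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish unweighted $\cL$-games with $n$ nodes that have a strong equilibrium from those that have no $(n^{1-\varepsilon},r)$-equilibrium.
\end{enumerate}
\end{theorem}

The reduction in \cite{ASW16} relies on nodes with a single colour, which act as constants. An arbitrary palette need not offer such nodes, and this is the main obstacle below.

We work with an intermediate problem. A \bfe{network} is a finite set of nodes of two types. A \bfe{selector} has a colour set from $\cI_r$. A \bfe{gate} has a colour set from $\cL$ and a sequence of \emph{inputs}, which are nodes of the network, not necessarily distinct, with positive integer weights. A \bfe{solution} colours each node from its set, so that each gate has an available colour that maximizes the total weight of its inputs of that colour.

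We use two kinds of networks. In a \bfe{majority network} the weights of each gate are $(3,2,2)$ or $(1,1,1)$. In a \bfe{priority network} they are $(W,1)$, for a common integer $W\ge2$. Such a gate must copy its first input if it can, and otherwise its second input if it can. So the solutions do not depend on $W$.

The next lemma uses the simulation of weights by additional nodes from \cite{ASW16}, applied to every input.

\begin{lemma}\label{lem:realize}
Let $(\Delta,\rho):=(7,4/3)$ for majority networks and $(\Delta,\rho):=(W+1,W)$ for priority networks. From a network with $t$ nodes one can construct, in time polynomial in $t$ and $\Delta$, an unweighted $\cL$-game with indegree at most $\Delta$ and at most $(\Delta+1)t$ nodes such that the following holds. If the network has a solution, the game has a strong equilibrium. Otherwise it has no $(\alpha,r)$-equilibrium for any $\alpha<\rho$.
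\end{lemma}
\begin{proof}
If $r=1$, a selector becomes a node without incoming edges. If $r=2$, a selector with set $L\cap L'$ becomes two nodes with lists $L$ and $L'$ and edges in both directions, and is represented by the first of them. A gate becomes a node with the same list. For each input $u$ of weight $w$ of a gate $v$ we add $w$ \emph{relays}. Each has the list of the node representing $u$, an edge from that node, and an edge to $v$.

Given a solution, let each relay copy its predecessor and let the two nodes of each selector agree. All nodes other than gates then have their largest possible payoff, so they join no profitable deviation. Each gate plays a best response and receives edges only from relays. So the colouring is a strong equilibrium.

Conversely, take an $(\alpha,r)$-equilibrium with $\alpha<\rho$. Each relay copies its predecessor, since otherwise it could raise its payoff from 0 to 1. If $r=2$, the two nodes of a selector agree, since otherwise one or both could move to a common colour with the same gain. Finally, if two disjoint sets of inputs of a gate have different weights, then the larger weight is at least $\rho$ times the smaller. So each gate plays a best response, and we obtain a solution.
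\end{proof}

An \bfe{extension} of a network $B$ is a network of the same kind obtained by adding nodes, leaving the sets and inputs of the nodes of $B$ unchanged. We \bfe{glue} several extensions by adding their new nodes disjointly. A solution of $B$ extends to a solution of the glued network iff it extends to each of the parts.

The following lemma is our substitute for constants. It is analogous to the passage to a core in constraint satisfaction, see \cite{BJK05}.

\begin{lemma}\label{lem:pin}
For every solvable network $B$ there are a non-empty set $\Sigma$ of solutions and an extension $B^*$ such that
\begin{enumerate}[(i)]
\item a solution of $B$ extends to $B^*$ iff it belongs to $\Sigma$;
\item for every extension $E$ of $B$, either all members of $\Sigma$ extend to $E$ or none does.
\end{enumerate}
\end{lemma}
\begin{proof}
For a solution $\tau$ let $\cE(\tau)$ be the class of extensions to which it extends. Among the finitely many solutions choose $\sigma$ with $\cE(\sigma)$ maximal under inclusion, and put $\Sigma:=\{\tau\mid\cE(\tau)=\cE(\sigma)\}$. For each solution $\tau\notin\Sigma$ there is by maximality an extension in $\cE(\sigma)\setminus\cE(\tau)$. Glue these to obtain $B^*$.
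\end{proof}

A \bfe{gadget} over $B$ is an acyclic collection of new gates, one of which is its output. Its gates take inputs from one another, from $B$, and from one or two \emph{arguments}. Whatever the colours of $B$ and of the arguments, the gates can be coloured in topological order so that their conditions hold.

Call a solution $\sigma$ of $B$ \bfe{Boolean} if there are distinct colours $x,y$ in a common list, read as true and false, and two gadgets that behave as follows whenever $B$ is coloured by $\sigma$ and their gates satisfy their conditions.
\begin{itemize}
\item The \emph{normalizer} has one argument. Its output is always $x$ or $y$, and equals the argument if the latter is $x$ or $y$.
\item The \emph{NOR gadget} has two arguments. If both are in $\{x,y\}$, its output is their NOR.
\end{itemize}

\begin{lemma}\label{lem:boolean}
Let $B$ and $\Sigma$ be as in Lemma~\ref{lem:pin}. If some $\sigma\in\Sigma$ is Boolean, then solvability is NP-hard for networks of the same kind as $B$.
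\end{lemma}
\begin{proof}
We reduce from the satisfiability of a circuit $\phi$ made of NOR gates. Build an extension $E_\phi$ of $B$ as follows. Represent each variable by a selector whose set contains $x$ and $y$, followed by a normalizer. Represent each gate of $\phi$ by a NOR gadget, and let $o$ be the node that carries the output of $\phi$. Finally, add a normalizer with output $u$ and a NOR gadget with arguments $u,o$ and output $v$, and make $v$ the argument of this normalizer.

In a solution that extends $\sigma$, the node $o$ carries the value of $\phi$ under some assignment. Also $u$, and hence $v$, is in $\{x,y\}$, so $u=v=\mathrm{NOR}(u,o)$. This forces $o$ to be true. Conversely, a satisfying assignment gives such a solution, with $u$ and $v$ false. So $\sigma$ extends to $E_\phi$ iff $\phi$ is satisfiable.

By Lemma~\ref{lem:pin}, the network obtained by gluing $E_\phi$ and $B^*$ is solvable iff $\phi$ is satisfiable. Neither $B^*$ nor the two gadgets depend on $\phi$, so the reduction takes polynomial time.
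\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership in NP was noted in Section~\ref{sec:prelim}. A strong equilibrium is an $(\alpha,k)$-equilibrium, which in turn is an $(\alpha,r)$-equilibrium. So by Lemma~\ref{lem:realize} it suffices to prove that solvability is NP-hard for majority networks in (i) and for priority networks in (ii). For the first claim of (ii) we then take $W:=\lfloor\alpha\rfloor+1$. For the second we take $W:=(2t)^{\lceil1/\varepsilon\rceil}$, where $t$ is the number of nodes of the network; then $n\le2tW$ and $2t\le W^\varepsilon$, so $n^{1-\varepsilon}<W$.

Let $B_0$ consist of one selector for each member of $\cI_r$. If $\sigma$ is a solution of $B_0$ or of an extension of it, then the set $T_\sigma$ of colours used by $\sigma$ is an $r$-transversal. Once $\sigma$ is fixed, by the \emph{constant} $c\in T_\sigma$ we mean some node that has colour $c$ in $\sigma$.

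\smallskip\noindent(i)
Apply Lemma~\ref{lem:pin} to the majority network $B_0$ and take any $\sigma\in\Sigma$. The set $T_\sigma$ contains an odd cycle $c_0,\ldots,c_{\ell-1}$ of the colour graph. We read indices modulo $\ell$. Let $G_j$ be a gate whose list contains $c_j$ and $c_{j+1}$, and whose inputs are the constant $c_{j+1}$, the constant $c_j$ and an argument, with weights $3,2,2$. It must choose $c_j$ if the argument is $c_j$, and $c_{j+1}$ otherwise.

Put $x:=c_0$ and $y:=c_1$. Then $G_0$ is a normalizer. The gates $G_1,G_2,\ldots$ in series act as
\[
(c_0,c_1)\mapsto(c_2,c_1)\mapsto(c_2,c_3)\mapsto(c_4,c_3)\mapsto\cdots.
\]
Since $\ell$ is odd, after $G_\ell$ we reach $(c_1,c_0)$. So this series computes negation. A gate whose list contains $x,y$ and whose inputs are two arguments and the constant $x$, with weights $1,1,1$, computes disjunction. Hence $\sigma$ is Boolean, and Lemma~\ref{lem:boolean} applies.

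\smallskip\noindent(ii)
An inverter for $T_\sigma$ may have a fixed point outside $T_\sigma$, so we choose the base network with more care. For a solvable network $B$ let $\mu(B)\le m$ be the least number of colours used by a solution. Among the solvable priority networks that extend $B_0$ choose $B$ with $\mu(B)$ largest, and apply Lemma~\ref{lem:pin} to it. For each $\sigma\in\Sigma$ choose an inverter $f_\sigma$ for $T_\sigma$. Under $\sigma$, a filter $f_{L,d}$ with $d\in T_\sigma$ is computed by a gate with list $L$ whose first input is the argument and whose second input is the constant $d$.

We claim that some $f_\sigma$ has no fixed point in $M$. Suppose otherwise. Let $O_\sigma$ extend $B$ by the series of gates that computes $f_\sigma$ under $\sigma$, with its output used as its argument. Then $\sigma$ extends to $O_\sigma$. In every such solution the output is a fixed point of $f_\sigma$, and so lies outside $T_\sigma$. Glue $B^*$ and all $O_\sigma$ with $\sigma\in\Sigma$. By Lemma~\ref{lem:pin} the resulting network is solvable, and each of its solutions extends some $\sigma\in\Sigma$. Each therefore uses more than $|T_\sigma|\ge\mu(B)$ colours. This contradicts the choice of $B$.

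Fix $\sigma\in\Sigma$ such that $f_\sigma$ has no fixed point. The lists of $f_\sigma$ have no common colour. So by Lemma~\ref{lem:chain}(ii) there is an inverter $g=g_\ell\circ\dots\circ g_1$ for $M$ with defaults in $T_\sigma$. Let $x,y$ be the colours it swaps. The gates that compute $g\circ g$ form a normalizer.

Let $g_j=f_{L,d}$ be the first filter of $g$ that does not fix both $x$ and $y$. It does not merge them, so after exchanging their names if necessary we have $x\in L$, $y\notin L$ and $d\ne x$. Given arguments $u,v\in\{x,y\}$, take a gate with list $L$ whose first input is $u$ and whose second input is a gate computing $g_j(v)$. It must choose $x$ if $u=x$ or $v=x$, and $d$ otherwise. The remaining filters $g_{j+1},\ldots,g_\ell$ map $x$ to $y$ and $d$ to $x$. Appending their gates gives a NOR gadget. Hence $\sigma$ is Boolean, and Lemma~\ref{lem:boolean} applies.
\end{proof}

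Applied to an unsatisfiable circuit, these reductions produce games without equilibria. So the conditions of Theorem~\ref{thm:exist} are necessary, with no complexity assumption: all $\cL$-games have $k$-equilibria only if some $r$-transversal is bipartite, and they have $(\alpha,k)$-equilibria for a common $\alpha$ only if some $r$-transversal is tame.

In a game \bfe{with bonuses} each node $i$ also receives a given natural number $\beta(i,s_i)$. In this model transversals play no role.

\begin{corollary}\label{cor:bonus}
Fix a palette $\cL$ and $k\in\{1,2,\ldots\}\cup\{\infty\}$, and consider $\cL$-games with bonuses.
\begin{enumerate}[(i)]
\item If the colour graph is bipartite, a strong equilibrium can always be found in polynomial time. Otherwise the existence of a $k$-equilibrium is NP-complete.
\item If $\cL$ is tame, an $8^{m-1}$-strong equilibrium can always be found in polynomial time. Otherwise the existence of an $(\alpha,k)$-equilibrium is NP-complete for every fixed rational $\alpha\ge1$.
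\end{enumerate}
\end{corollary}
\begin{proof}
A bonus $\beta(i,c)$ has the same effect as an edge of that weight from a node with list $\{c\}$, and conversely such nodes can be replaced by bonuses. So we may drop the bonuses and add all singletons to $\cL$. This changes neither the colour graph nor tameness, and makes $M$ the only $r$-transversal for both values of $r$. Now apply Theorems~\ref{thm:exist} and~\ref{thm:hard}.
\end{proof}

Finally, the number 7 in Theorem~\ref{thm:hard}(i) is the least that works for all palettes.

\begin{example}
The palette $\{a,b,c,abc\}$ has no bipartite transversal. Yet each of its unweighted games of indegree at most 6 has a Nash equilibrium.

To see this, let $Z$ be the set of nodes with list $a$. Let $K$ be the largest set of nodes with list $abc$ such that $w_i(K\cup Z)\ge w_i(V)/2$ for all $i\in K$. Give $K\cup Z$ the colour $a$, which is then a best response for these nodes. Restrict the other nodes to the colours $b,c$, and take a Nash equilibrium of the game they induce, which exists by Theorem~\ref{thm:exist}(i).

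Consider a node outside $K$ with list $abc$ and with $j$ incoming edges from $K\cup Z$. By maximality of $K$ it has at least $j+1$ other incoming edges. So $j\le2$, and its payoff is at least $\lceil(j+1)/2\rceil\ge j$. It gains nothing by switching to $a$.
\end{example}

\section{Conclusions}\label{sec:conc}

For every fixed finite palette we determined when Nash and strong equilibria are guaranteed to exist, exactly or up to a constant factor, and showed that the existence problem is NP-complete when they are not. The criteria for coalitions of two nodes are the same as for arbitrary coalitions.

We did not determine the best approximation factor in case II. Our results place it between $4/3$ and $8^{m-1}$, and we do not know whether a single constant suffices for all tame palettes. Also, Lemma~\ref{lem:pin} and the choice of $B$ in the proof of Theorem~\ref{thm:hard}(ii) give no bound on the size of the fixed part of the reduction. It would be useful to bound, in terms of the palette, the size of the smallest game without an equilibrium. Finally, our hard instances use directed edges in an essential way, so they do not classify the palettes for strong equilibria on undirected graphs.

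\end{document}
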